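\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ep}{\varepsilon}
\newcommand{\spm}{\sum\nolimits_{\pm}}
\allowdisplaybreaks

\title{Fisher Information Matrix of Stable Distributions near the Normal Distribution: Complete Expansions and Uniformity in the Skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Fisher information matrix of the four-parameter stable family as the characteristic exponent $\alpha$ increases to $2$. Nagaev and Shkol'nik (1988) found the leading term of $I_{\alpha\alpha}$ for symmetric laws. For fixed skewness $|\beta|<1$, Matsui (2005) gave leading terms for five of the ten entries and bounds for the other five. We expand all ten entries to every logarithmic order. We also allow $\beta$ to approach $\pm1$ at any speed, and obtain the diagonal of the inverse matrix uniformly in $|\beta|<1$. The entry $I_{\mu\alpha}$, previously stated to vanish in the limit, converges to $-\pi\beta/4$.
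\end{abstract}

\begin{center}\small
{\bf Keywords}\\
Stable distributions, information matrix, asymptotic expansion, saddle point, total skewness.
\end{center}

\section{Notations and preliminary results}

Stable distributions model data with heavier than normal tails, and they contain the normal law as the boundary case $\alpha=2$. In the interior of the parameter space the maximum likelihood estimator is asymptotically normal, with covariance given by the inverse information matrix (DuMouchel (1973), Matsui (2019)). At $\alpha=2$ this matrix degenerates. DuMouchel (1975, 1983) showed that $I_{\alpha\alpha}\to\infty$, and Nagaev and Shkol'nik (1988) found the rate for symmetric laws. The most general result known to us is Theorem 4.1 of Matsui (2005). With
\[
\Delta=2-\alpha,\qquad L=\log(1/\Delta),
\]
it states that for fixed $|\beta|<1$, as $\Delta\to0$,
\begin{gather}
I_{\mu\mu}\to\tfrac12,\quad I_{\sigma\sigma}\to2,\quad I_{\sigma\alpha}\sim-\tfrac12\log L,\quad
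I_{\alpha\alpha}\sim\frac1{4\Delta L},\quad I_{\beta\beta}\sim\frac{\Delta}{4(1-\beta^2)L},\label{old1}\\
I_{\mu\sigma}=o(1),\quad I_{\mu\alpha}=o(1),\quad I_{\mu\beta}=O(\Delta),\quad
I_{\sigma\beta}=o(\Delta\log L),\quad I_{\alpha\beta}=o(1/L).\label{old2}
\end{gather}
Numerical values for symmetric laws are given by Matsui and Takemura (2004). The derivative of the density in $\alpha$ at $\alpha=2$, which is central below, was used for testing normality by Takemura, Matsui and Kuriki (2006). Liu, Ren and Wu (2026) bound the difference between isotropic stable and normal densities. For the information we need relative errors instead, since the density is in the denominator.

Our main result, Theorem \ref{main}, improves on (\ref{old1}) and (\ref{old2}) in three ways. First, it gives every entry to all orders in $1/L$. Second, it describes the matrix for all $|\beta|<1$ at once, and seven of its entries also at $\beta=\pm1$. Third, it corrects the limit of $I_{\mu\alpha}$ in (\ref{old2}).

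We use the parameterization of Matsui (2005). The density is $\sigma^{-1}f((x-\mu)/\sigma;\alpha,\beta)$, where $f$ has characteristic function
\[
\exp\Bigl(-|t|^\alpha\Bigl\{1+i\beta(\sgn t)\tan\frac{\pi\alpha}2\,(|t|^{1-\alpha}-1)\Bigr\}\Bigr).
\]
The information $I_{\theta\theta'}=\int f_\theta f_{\theta'}/f\,dx$ is evaluated at $(\mu,\sigma)=(0,1)$. Parameters used as subscripts of a function denote partial derivatives, and a prime denotes the derivative in the space variable. Put
\[
\omega=\frac{\pi\Delta}2,\quad \zeta=\beta\tan\omega,\quad \ep_\pm=(1\pm\beta)\Delta,\quad
L_\pm=\log\frac1{\ep_\pm},\quad L_*=\max(L_+,L_-).
\]
We write $\spm x_\pm=x_++x_-$ and $\spm\pm x_\pm=x_+-x_-$. The $N(0,2)$ density is $\phi(y)=e^{-y^2/4}/(2\sqrt\pi)$, and $\gamma$ is Euler's constant. Throughout, $\Delta\le1/5$ is sufficiently small. The positive constants $C$, $\kappa$ and those implied by $O(\cdot)$ do not depend on $\Delta$, $\beta$ or the space variable, unless $\beta$ is said to be fixed.

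We work with the centered density $g(y)=g(y;\alpha,\beta)=f(y+\zeta;\alpha,\beta)$. It satisfies
\begin{equation}\label{inv}
g(y)=\frac1\pi\re\int_0^\infty e^{-ity-t^\alpha(1+i\beta\tan\omega)}dt,\qquad g(-y;\alpha,\beta)=g(y;\alpha,-\beta),
\end{equation}
so it suffices to consider $y\ge0$. Let
\[
c=e^{i\omega}(1+i\beta\tan\omega)=a+ib,\qquad a=\cos\omega-\beta\sin\omega\tan\omega,\qquad b=(1+\beta)\sin\omega .
\]
Then $a=1+O(\Delta^2)$ and $b\asymp\ep_+$. With $s=it$, (\ref{inv}) becomes $g(y)=\pi^{-1}\im\int_0^{i\infty}e^{-sy+cs^\alpha}ds$. By Cauchy's theorem and Lemma \ref{vert} below, for every $r\ge0$,
\begin{equation}\label{rep}
g(y)=\frac1\pi\int_0^r e^{-sy+as^\alpha}\sin(bs^\alpha)\,ds
+\frac1\pi\re\int_0^\infty e^{-(r+iu)y+c(r+iu)^\alpha}du=:H+V .
\end{equation}
We always differentiate (\ref{rep}) with $r$ held fixed and choose $r$ afterwards. The term $H$ carries the power tail and has the factor $1+\beta$, which is what makes our estimates uniform in $\beta$.

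Contour deformations and saddle points are the classical tools for stable tails at fixed parameters; see Section 2.5 of Zolotarev (1986). The idea that the information is governed by the point where the normal and power tails cross is due to Nagaev and Shkol'nik (1988). We expand around that point by the method of Sommerfeld (1928) for Fermi--Dirac integrals.

Section 2 treats $g$ and $g'$, and Section 3 treats $g_\alpha$ and $g_\beta$. Section 4 contains the main theorem. The auxiliary lemmas of Sections 2 and 4 are proved in the appendices.

\section{Uniform approximations of the density and its derivative}

Define the real functions
\[
h(y)=\frac1{4\pi}\int_{-\infty}^\infty e^{-ity}\,t^2\log(-it)\,e^{-t^2}dt,\qquad k(y)=h(-y),\qquad v(y)=h'(y)+\frac y2h(y),
\]
with the principal logarithm. Differentiating (\ref{inv}) gives
\begin{equation}\label{first}
\partial_\Delta g\big|_{\Delta=0}=(1+\beta)h+(1-\beta)k .
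\end{equation}
Our first approximation holds on $[0,Y]$, where from now on
\[
\delta=1/80,\qquad Y=\Delta^{-4\delta}=\Delta^{-1/20}.
\]

\begin{thm}\label{center}
Let $p=\phi+\ep_+h$. For $|\beta|\le1$, $0\le y\le Y$ and $j=0,1$,
\[
g^{(j)}=p^{(j)}+\ep_-k^{(j)}+O(\Delta^2Y^6\phi+\Delta\ep_+).
\]
\end{thm}

The second approximation holds on the whole tail. For $y\ge9$ let
\begin{equation}\label{saddle}
r=\Bigl(\frac y{a\alpha}\Bigr)^{1/(\alpha-1)},\quad \Lambda=(\alpha-1)ar^\alpha,\quad
G=\frac{r^{\Delta/2}e^{-\Lambda}}{\sqrt{2\pi a\alpha(\alpha-1)}},\quad K=\frac{\Gamma(\alpha+1)}{\pi y^{\alpha+1}} .
\end{equation}
Then $y/3\le r\le y^{5/4}$ and $\Lambda=ry-ar^\alpha=(\alpha-1)ry/\alpha\ge y^2/7$. In particular $G\le Ce^{-y^2/8}$.

\begin{thm}\label{tail}
There is an absolute constant $y_0\ge9$ such that for $|\beta|\le1$ and $y\ge y_0$ we have $g\asymp G+bK$ and
\[
g=(G+bK)\bigl(1+O(1/y)\bigr),\qquad -g'=rG\bigl(1+O(1/y)\bigr)+O(bK/y).
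\]
\end{thm}

The proofs rest on four lemmas, which are proved in Appendix A.

\begin{lem}\label{vert}
If $s=r+iu$ with $r\ge0$ and $u>0$, then $\re(cs^\alpha)\le ar^\alpha-\frac18u^2|s|^{-\Delta}$.
\end{lem}

\begin{lem}\label{gauss}
Let $0\le y\le Y$, $j\le1$ and $n\le2$, and choose $r=y/2$ in (\ref{rep}). At every value $\Delta'\in[0,\Delta]$ of the parameter,
\[
|\partial_y^j\partial_\Delta^nH|\le C(1+\beta),\qquad |\partial_y^j\partial_\Delta^nV|\le C(1+y)^6\phi(y).
\]
At $\Delta'=0$ these bounds hold for all $y\ge0$.
\end{lem}

\begin{lem}\label{hlem}
For $y\ge0$ we have $|k|+|k'|\le C(1+y)^6\phi$. As $y\to\infty$,
\[
h(y)\sim\sum_{n\ge0}\frac{(2n+2)!}{2\,n!}\,y^{-2n-3}=y^{-3}+12y^{-5}+180y^{-7}+\cdots,
\]
and $h'$ has the termwise differentiated expansion.
\end{lem}

\begin{lem}\label{lap}
Let $y\ge9$, let $r$ be as in (\ref{saddle}), and let $Q(s)$ be one of $1$, $s$, $s^\alpha$, $s^\alpha\log s$. With $s=r+iu$,
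\[
\frac1\pi\int_0^\infty Q(s)e^{-sy+cs^\alpha}du=Q(r)G\bigl(1+O(1/y)\bigr)+O(bK/y).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{center}]
Apply Taylor's formula in $\Delta$ to $g^{(j)}$. The linear term is given by (\ref{first}), and the second derivative is bounded by Lemma \ref{gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Choose $r$ as in (\ref{saddle}). On $[0,r]$ we have $as^\alpha\le sy/\alpha$, so $e^{-sy+as^\alpha}\le e^{-sy/3}$. Hence for $1\le\nu\le4$ and $j=0,1$,
\begin{equation}\label{hor1}
\int_0^r s^\nu|\log s|^je^{-sy+as^\alpha}ds\le Cy^{-\nu-1}(\log y)^j .
\end{equation}
Let $\psi(x)$ be $\cos x$ or $(\sin x)/x$. Then $|e^{as^\alpha}\psi(bs^\alpha)-1|\le Cs^\alpha e^{as^\alpha}$. Also $\int_r^\infty s^\alpha e^{-sy}ds\le CK/y$. Therefore
\begin{equation}\label{hor2}
\frac1\pi\int_0^rs^\alpha e^{-sy+as^\alpha}\psi(bs^\alpha)\,ds=K\bigl(1+O(1/y)\bigr).
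\end{equation}
Thus $H=bK(1+O(1/y))$, and $\partial_yH=O(bK/y)$ by (\ref{hor1}). Lemma \ref{lap} with $Q=1$ and $Q=s$ gives $V$ and $-\partial_yV$. Taking $y_0$ large gives $g\asymp G+bK$.
\end{proof}

We now pass to the location score. By Lemma \ref{hlem}, $p\asymp\phi+\ep_+(1+y)^{-3}$ on $[0,\infty)$. Put
\[
S=-\frac{p'}p=\frac y2-\frac{\ep_+v}p,\qquad W=\frac G{G+bK}.
\]
On $[0,Y]$ the same lemma gives
\begin{equation}\label{facts}
\begin{gathered}
\phi+\ep_+|h|\le Cp,\qquad \ep_+\le CY^3p,\qquad |k|+|k'|\le CY^6p,\\
|S|\le CY,\qquad |S-y/2|\le C\Delta/p .
\end{gathered}
\end{equation}

\begin{cor}\label{score}
For $y\ge y_0$ we have $-g'/g=rW(1+O(1/y))+O(1/y)$. On $[0,Y]$ we have $g=p(1+O(\Delta Y^6))$, $-g'/g=S+O(\Delta Y^7)$, and
\begin{equation}\label{sq}
\frac{g'^2}g=\frac{p'^2}p-\ep_-\Bigl(yk'+\frac{y^2}4k\Bigr)+O(\Delta^2Y^{14}).
\end{equation}
\end{cor}

\begin{proof}
The first assertion follows from Theorem \ref{tail}. By Theorem \ref{center} and (\ref{facts}), $e_j=g^{(j)}-p^{(j)}$ is $O(\Delta Y^6p)$ on $[0,Y]$. This gives the next two. For (\ref{sq}) use the identity
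\[
g'^2/g=p'^2/p-2Se_1-S^2e_0+(e_1+Se_0)^2/g .
\]
The last term is $O(\Delta^2Y^{14})$. In the two middle terms, replacing $e_j$ by $\ep_-k^{(j)}$ costs $O(\Delta^2Y^8)$. Replacing $S$ by $y/2$ afterwards costs $O(\Delta^2Y^7)$, by (\ref{facts}).
\end{proof}

\section{Derivatives of the density with respect to $\alpha$ and $\beta$}

The derivatives in the shape parameters also have one central and one tail approximation. Both lemmas hold for $|\beta|\le1$. Note that $b_\alpha=-\frac\pi2(1+\beta)\cos\omega$.

\begin{lem}\label{dalpha}
On $[0,Y]$,
\[
g_\alpha=-(1+\beta)h-(1-\beta)k+O(\Delta Y^6\phi+\ep_+).
\]
For $y\ge y_0$,
\[
g_\alpha=ar^\alpha(\log r)\,G\bigl(1+O(1/\log y)\bigr)+b_\alpha K\bigl(1+O(1/y)\bigr)+O(bK\log y).
\]
\end{lem}

\begin{lem}\label{dbeta}
On the real line, $g_\beta=\Delta(h-k)+O(\Delta^2)$. For $y\ge y_0$,
\[
g_\beta=(\sin\omega)K\bigl(1+O(1/y)\bigr).
\]
\end{lem}

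\begin{proof}[Proof of Lemma \ref{dalpha}]
Since $g_\alpha=-\partial_\Delta g$, the first formula follows from (\ref{first}), Lemma \ref{gauss} and the mean value theorem. For the second, choose $r$ as in (\ref{saddle}). The integrand of $\pi\partial_\alpha H$ is
\[
s^\alpha e^{-sy+as^\alpha}\bigl\{(b_\alpha+b\log s)\cos(bs^\alpha)+(a_\alpha+a\log s)\sin(bs^\alpha)\bigr\}.
\]
By (\ref{hor1}), (\ref{hor2}) and $|\sin(bs^\alpha)|\le bs^\alpha$, this gives the last two terms. In $\partial_\alpha V$ the integrand acquires the factor $cs^\alpha\log s+c_\alpha s^\alpha$, where $c_\alpha=O(1)$. Apply Lemma \ref{lap} and use $\log r\asymp\log y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dbeta}]
Differentiation in $\beta$ multiplies the integrand of (\ref{inv}) by $-it^\alpha\tan\omega$. The result differs from $-\frac{i\pi}2\Delta t^2e^{-ity-t^2}$ by $O(\Delta^2)$ in $L^1(0,\infty)$. For $t>0$ the Fourier transform of $h-k$ is $-\frac{i\pi}2t^2e^{-t^2}$, so the first formula follows.

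With $r$ as in (\ref{saddle}), the integrand of $\pi\partial_\beta H$ is
\[
(\sin\omega)\,s^\alpha e^{-sy+as^\alpha}\{\cos(bs^\alpha)-\tan\omega\,\sin(bs^\alpha)\}.
\]
By (\ref{hor1}) and (\ref{hor2}) this gives the asserted expression. Since $c_\beta=O(\Delta)$, Lemma \ref{lap} gives $\partial_\beta V=O(\Delta r^\alpha G+\Delta K/y)=O(\Delta K/y)$.
\end{proof}

\section{Information matrix near the normal distribution}

The matrix is described by six functions of one small variable $\ep>0$. Let $\chi=\ep h/(\phi+\ep h)$ on $[0,\infty)$, and set
\begin{align*}
A(\ep)&=\int_0^\infty h\chi\,dy,\\
B_m(\ep)&=\int_{-\infty}^\infty y^m\Bigl(\frac y2h-\mathbf 1_{y>0}\,v\chi\Bigr)dy&&(m=0,1),\\
D_m(\ep)&=\int_{-\infty}^\infty y^m\Bigl(yh'+\frac{y^2}4h-\mathbf 1_{y>0}\frac{\ep v^2}{\phi+\ep h}\Bigr)dy&&(m=0,1,2).
\end{align*}
These integrals converge, because as $y\to\infty$ the two brackets equal $-h'$ and $-h'^2/h$ up to exponentially small terms. Let $\ell=\ell(\ep)$ be the large solution of
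\begin{equation}\label{ell}
\ell-\tfrac32\log\ell=\log\frac4{\sqrt\pi\,\ep},
\end{equation}
and put $\gamma_0=\gamma+\log2-\frac32$. The next lemma is proved in Appendix B.

\begin{lem}\label{exp}
As $\ep\to0$,
\begin{align*}
A&=\frac1{8\ell}\Bigl\{1+\frac3{2\ell}+\Bigl(\frac{27}4+\frac{\pi^2}3\Bigr)\frac1{\ell^2}+O(\ell^{-3})\Bigr\},&
D_0&=\frac{\log\ell}8+\Bigl\{\frac{\gamma_0}4+O(\ell^{-2})\Bigr\},\\
B_0&=-\frac1{4\sqrt\ell}\Bigl\{1+\frac1{2\ell}+O(\ell^{-2})\Bigr\},&
D_1&=\frac{\sqrt\ell}2\bigl\{1+O(\ell^{-2})\bigr\},\\
B_1&=\frac{\log\ell}4+\Bigl\{\frac{\gamma_0}2-\frac3{8\ell}+O(\ell^{-2})\Bigr\},&
D_2&=\frac\ell2\Bigl\{1-\frac3{2\ell}+O(\ell^{-2})\Bigr\}.
\end{align*}
Each expression in braces has a complete asymptotic expansion in powers of $1/\ell$, and the proof gives a procedure for computing every coefficient.
\end{lem}

\begin{thm}\label{main}
Let $\Delta\to0$, and let $R$ denote any quantity that is $O(\Delta^{2\delta})$, where $\delta=1/80$.

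\smallskip\noindent
{\rm(i)} Uniformly in $|\beta|\le1$, with terms for which $\ep_\pm=0$ omitted,
\begin{align*}
I_{\mu\mu}&=\tfrac12-\Delta\Bigl\{\spm(1\pm\beta)D_0(\ep_\pm)+R\Bigr\},\\
I_{\mu\sigma}&=\Delta\Bigl\{\tfrac{\pi\beta}4-\spm\pm(1\pm\beta)D_1(\ep_\pm)+R\Bigr\},\\
I_{\sigma\sigma}&=2-\Delta\Bigl\{\spm(1\pm\beta)D_2(\ep_\pm)+R\Bigr\},\\
I_{\mu\alpha}&=-\tfrac{\pi\beta}4-\spm\pm(1\pm\beta)B_0(\ep_\pm)+R,\\
I_{\sigma\alpha}&=-\spm(1\pm\beta)B_1(\ep_\pm)+R,\\
I_{\alpha\alpha}&=\Delta^{-1}\Bigl\{\spm(1\pm\beta)A(\ep_\pm)+R\Bigr\},\\
I_{\mu\beta}&=\Delta\Bigl\{\tfrac\pi4+\spm B_0(\ep_\pm)+R\Bigr\}.
\end{align*}
{\rm(ii)} Uniformly in $L_*\le\Delta^{-\delta}$, that is, in $(1-|\beta|)\Delta\ge\exp(-\Delta^{-\delta})$,
\begin{gather*}
I_{\sigma\beta}=\Delta\Bigl\{\spm\pm B_1(\ep_\pm)+R\Bigr\},\qquad
I_{\alpha\beta}=-\spm\pm A(\ep_\pm)+R,\\
I_{\beta\beta}=\Delta\spm\frac{A(\ep_\pm)+R}{1\pm\beta}.
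\end{gather*}
{\rm(iii)} Uniformly in $|\beta|<1$,
\begin{equation}\label{bb}
I_{\beta\beta}=\frac{\Delta\,(1+o(1))}{4(1-\beta^2)L_*^{\alpha-1}},
\end{equation}
while $I_{\beta\beta}=\infty$ at $\beta=\pm1$. Uniformly in the range $\Delta^{-\delta}<L_*<\infty$ not covered by {\rm(ii)},
\begin{align*}
I_{\sigma\beta}&=-(\sgn\beta)\,\frac{L_*^\Delta-1}4\,(1+o(1)),\\
I_{\alpha\beta}&=-(\sgn\beta)\Bigl(\frac1{8L}+\frac\Delta{16}\int_0^{\log L_*}te^{\Delta t}dt\Bigr)(1+o(1)).
\end{align*}
\end{thm}

The remainder $R$ is smaller than every power of $1/L$. So (i), (ii) and Lemma \ref{exp} give complete expansions of all ten entries. We have not tried to optimize $\delta$. By (\ref{bb}), the formula for $I_{\beta\beta}$ in (\ref{old1}) remains valid for varying $\beta$ exactly when $\log(1-|\beta|)=o(L)$.

\begin{cor}\label{fixed}
For fixed $|\beta|<1$,
\begin{align*}
I_{\mu\mu}&=\tfrac12-\Delta\bigl(\tfrac14\log L+\tfrac12\gamma_0+o(1)\bigr),&
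I_{\sigma\sigma}&=2-\Delta\bigl(L+\tfrac32\log L+O(1)\bigr),\\
I_{\mu\sigma}&=-\Delta\bigl(\beta\sqrt L-\tfrac\pi4\beta+o(1)\bigr),&
I_{\sigma\alpha}&=-\tfrac12\log L-\gamma_0+o(1),\\
I_{\mu\alpha}&=-\frac{\pi\beta}4+\frac{\beta+o(1)}{2\sqrt L},&
I_{\sigma\beta}&=-\frac{\Delta(\artanh\beta+o(1))}{2L},\\
I_{\mu\beta}&=\Delta\Bigl(\frac\pi4-\frac{1+o(1)}{2\sqrt L}\Bigr),&
I_{\alpha\beta}&=-\frac{\artanh\beta+o(1)}{4L^2}.
\end{align*}
Uniformly in $|\beta|\le1$, with $0\log0=0$,
\begin{equation}\label{aa}
\frac1{4\Delta I_{\alpha\alpha}}=L+\frac32\log L+\log\frac4{\sqrt\pi}-\frac32-\frac12\spm(1\pm\beta)\log(1\pm\beta)+O\Bigl(\frac{\log L}L\Bigr).
\end{equation}
\end{cor}

\begin{cor}\label{inverse}
Uniformly in $|\beta|<1$, the matrix $\bigl(I_{\theta\theta'}/\sqrt{I_{\theta\theta}I_{\theta'\theta'}}\bigr)$ tends to the identity. The diagonal entries of $I^{-1}$ for $\mu,\sigma,\alpha,\beta$ are, up to factors $1+o(1)$,
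\[
2,\qquad \tfrac12,\qquad 4\Delta L,\qquad 4(1-\beta^2)L_*^{\alpha-1}/\Delta .
\]
\end{cor}

Table \ref{tab} lists the limits for fixed $\beta$. The entry $-\pi\beta/4$ disagrees with (\ref{old2}) when $\beta\ne0$. The argument for $I_{\mu\alpha}$ in the appendix of Matsui (2005) cancels two half-line integrals by using the same function $f_\alpha|_{\alpha=2}$ for $\beta$ and $-\beta$, but this function depends on $\beta$. As a check on our value, the normal location score is $x/2$ and the mean of $f$ is $\zeta$, so $\int\frac x2f_\alpha\,dx=\frac12\zeta_\alpha\to-\pi\beta/4$.

\begin{table}[ht]
\caption{Limits of the entries as $\alpha\uparrow2$ for fixed $|\beta|<1$}\label{tab}
\begin{center}
\begin{tabular}{|c|cccc|}\hline
&$\mu$&$\sigma$&$\alpha$&$\beta$\\\hline
$\mu$&$1/2$&$0$&$-\pi\beta/4$&$0$\\
$\sigma$&$0$&$2$&$-\infty$&$0$\\
$\alpha$&$-\pi\beta/4$&$-\infty$&$\infty$&$0$\\
$\beta$&$0$&$0$&$0$&$0$\\\hline
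\end{tabular}
\end{center}
\end{table}

\begin{proof}[Proof of Theorem \ref{main}]
Let $J$ be the information matrix of the centered family, with $g_\mu=-g'$ and $g_\sigma=-g-yg'$. We compute $J$ first and return to $I$ in the last step.

\medskip\noindent{\bf Reduction to a half-line.}
For $\theta,\theta'\in\{\alpha,\beta\}$ put
\[
M_m=\int_0^\infty y^m\frac{g'^2}g\,dy,\qquad N_m^\theta=-\int_0^\infty y^m\frac{g'g_\theta}g\,dy,\qquad
P^{\theta\theta'}=\int_0^\infty\frac{g_\theta g_{\theta'}}g\,dy .
\]
The functions $g_\alpha$, $g_\beta$ are integrable by Section 3, and their Fourier transforms vanish at $0$. So $\int g_\alpha=\int g_\beta=0$. Also $\int g'=0$ and $\int yg'=-1$. With the summands evaluated at $\pm\beta$, the symmetry in (\ref{inv}) gives
\begin{equation}\label{J}
\begin{gathered}
J_{\mu\mu}=\spm M_0,\qquad J_{\mu\sigma}=\spm\pm M_1,\qquad J_{\sigma\sigma}=-1+\spm M_2,\\
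J_{\mu\alpha}=\spm\pm N_0^\alpha,\quad J_{\sigma\alpha}=\spm N_1^\alpha,\quad
J_{\mu\beta}=\spm N_0^\beta,\quad J_{\sigma\beta}=\spm\pm N_1^\beta,\\
J_{\alpha\alpha}=\spm P^{\alpha\alpha},\qquad J_{\alpha\beta}=\spm\pm P^{\alpha\beta},\qquad J_{\beta\beta}=\spm P^{\beta\beta}.
\end{gathered}
\end{equation}
Write $B_m=B_m^<+B_m^>$ and $D_m=D_m^<+D_m^>$ for the parts of the integrals over $y<0$ and $y>0$. The first parts do not depend on $\ep$. We claim that
\begin{align}
M_m&=\tfrac14\int_0^\infty y^{m+2}\phi\,dy-\ep_+D_m^>(\ep_+)-(-1)^m\ep_-D_m^<+\Delta R,\label{c1}\\
N_m^\alpha&=-(1+\beta)B_m^>(\ep_+)+(-1)^m(1-\beta)B_m^<+R,\label{c2}\\
N_m^\beta&=\Delta\{B_m^>(\ep_+)+(-1)^mB_m^<+R\},\label{c3}\\
\Delta P^{\alpha\alpha}&=(1+\beta)A(\ep_+)+R,\label{c4}\\
-P^{\alpha\beta}&=A(\ep_+)+R,\qquad (1+\beta)P^{\beta\beta}=\Delta\{A(\ep_+)+R\}.\label{c5}
\end{align}
Here (\ref{c5}), and (\ref{c3}) with $m=1$, are claimed only for $L_+\le\Delta^{-\delta}$. The others are claimed for $|\beta|\le1$.

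\medskip\noindent{\bf The interval $[0,Y]$.}
Take $\chi=\ep_+h/p$. By Corollary \ref{score}, Lemmas \ref{dalpha} and \ref{dbeta}, and (\ref{facts}),
\begin{gather*}
-g'/g=S+O(\Delta Y^7),\qquad -\Delta g_\alpha/g=\chi+O(\Delta Y^6),\qquad (1+\beta)g_\beta/g=\chi+O(\Delta Y^6),\\
g_\alpha=-(1+\beta)h-(1-\beta)k+O(\Delta Y^6),\qquad g_\beta/\Delta=h-k+O(\Delta).
\end{gather*}
The functions $h$, $k$, $\chi$ are bounded. By (\ref{facts}), both $k\chi$ and $k(S-y/2)$ are $O(\Delta Y^6)$. Multiplying the first line by the second, we obtain the following, each with an error $O(\Delta Y^7)$:
\begin{gather*}
-\frac{g'g_\alpha}g\approx-(1+\beta)hS-(1-\beta)\frac{yk}2,\qquad
-\frac{g'g_\beta}{\Delta g}\approx hS-\frac{yk}2,\\
\frac{\Delta g_\alpha^2}g\approx(1+\beta)h\chi,\qquad
-\frac{g_\alpha g_\beta}g\approx h\chi,\qquad \frac{(1+\beta)g_\beta^2}{\Delta g}\approx h\chi .
\end{gather*}
For $g'^2/g$ we have (\ref{sq}). Moreover,
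\[
hS=\frac y2h-v\chi,\qquad
\frac{p'^2}p=\frac{y^2}4\phi-\ep_+\Bigl(yh'+\frac{y^2}4h-\frac{\ep_+v^2}p\Bigr).
\]
So the main terms in (\ref{c1})--(\ref{c5}) are exactly the integrals over $[0,\infty)$ of the approximating functions, with the appropriate weights $y^m$. Since $\Delta Y^{17}=Y^{-3}$ and $\Delta^{2\delta}=Y^{-1/2}$, the errors integrated over $[0,Y]$ are admissible. It remains to bound the true and the approximating integrands on $[Y,\infty)$.

\medskip\noindent{\bf The interval $[Y,\infty)$.}
Here terms containing $G$, $\phi$, $k$ or $k'$ contribute $O(e^{-Y})$, even after multiplication by fixed powers of $y$ and $1/\Delta$. The tail estimates of Sections 2 and 3 give
\begin{gather*}
g\le C(G+\Delta K),\qquad Wg\le CG,\qquad |g_\beta|\le C\Delta K,\qquad (1+\beta)|g_\beta|/g\le C,\\
|g'|/g\le C(rW+1/y),\qquad |g_\alpha|/g\le C(r^3W+\Delta^{-1}+\log y).
\end{gather*}
Hence $\int_Y^\infty y^2g'^2/g=O(\Delta Y^{-\alpha})$ and $\int_Y^\infty g_\alpha^2/g=O(\Delta^{-1}Y^{-\alpha})$. By the Cauchy--Schwarz inequality, $\int_Y^\infty y|g'g_\alpha|/g=O(Y^{-\alpha})$. Since $rK\le Cy^{-3/2}$, we also have $\int_Y^\infty|g'g_\beta|/g=O(\Delta Y^{-1/2})$.

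If $L_+\le\Delta^{-\delta}$, then $W\le G/(bK)\le e^{-y}$ for $y\ge Y$. In that case $y|g'|/g$, $\Delta|g_\alpha|/g$ and $(1+\beta)|g_\beta|/g$ are all $O(1+\Delta\log y)$. Their integrals against $|g_\beta|$ are therefore $O(\Delta Y^{-\alpha})$.

For the approximating functions, $h>0$ on $[Y,\infty)$. Thus
\[
0\le\chi\le1,\qquad |S|\le\frac{y\phi}{2p}+\frac Cy,\qquad \frac{p'^2}p\le\frac{y^2}4\phi+\ep_+\frac{h'^2}h .
\]
It follows that $\int_Y^\infty y^2p'^2/p=O(\Delta Y^{-2})$, $\int_Y^\infty h\chi=O(Y^{-2})$ and $\int_Y^\infty h|S|=O(Y^{-1})$. For $\ep_+>0$ we also get
\[
\int_Y^\infty yh|S|\,dy\le\frac1{2\ep_+}\int_Y^\infty y^2\phi\,dy+O(Y^{-2}).
\]
The first term on the right is $O(e^{-Y})$ after multiplication by $1+\beta$. It is $O(e^{-Y})$ without that factor if $L_+\le\Delta^{-\delta}$.

This proves (\ref{c1})--(\ref{c5}). Substitution into (\ref{J}) gives the formulas in (i) and (ii) for $J$, without the three explicit terms containing $\pi$. For $\beta=\pm1$ we use here that $B_0(0)=\frac12\int yh=0$, which follows from (\ref{mom}) in Appendix B.

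\medskip\noindent{\bf Calculation of $N_1^\beta$, $P^{\alpha\beta}$ and $P^{\beta\beta}$ for all $|\beta|<1$.}
All $o(\cdot)$ terms in this step are uniform in $\beta$. Note that $L_+\ge L-\log2\to\infty$. Since $\Lambda'=r$, we may enlarge $y_0$ so that
\[
(\log(G/K))'=-r+O(1/y)\le-r/2\qquad(y\ge y_0).
\]
There is then a unique $z>y_0$ with $G(z)=bK(z)$, and $z\to\infty$. In the variable $t=\alpha\log r$, this equation reads $(\alpha-1)ae^{t}=L_++O(t)$. Hence
\[
t(z)=\log L_++o(1),\qquad z^\alpha=4L_+^{\alpha-1}(1+o(1)),\qquad zr(z)\asymp L_+ .
\]
For $y\ge y_0$ we have $|W-\mathbf 1_{y<z}|\le\exp(-\frac12|\int_z^yr|)\le e^{-\kappa r(z)|y-z|}$. So for any positive $F$ with $|F'/F|\le C$,
\begin{equation}\label{cut}
\int_{y_0}^\infty F\,|W-\mathbf 1_{y<z}|\,dy\le\frac{CF(z)}{r(z)}\le\frac{CzF(z)}{L_+}.
\end{equation}
Taking $F=K$ and $F=K/y$, we obtain
\begin{equation}\label{outer}
\int_{y_0}^\infty K(1-W)\bigl(1+O(1/y)\bigr)dy=\frac{\Gamma(\alpha)}{\pi z^\alpha}(1+o(1))=\frac{1+o(1)}{4\pi L_+^{\alpha-1}} .
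\end{equation}
Next, the relations $y=a\alpha r^{\alpha-1}$ and $1-(\alpha-1)^2=\alpha\Delta$ give
\[
yrK\,dy=\frac{1+O(\Delta)}{2\pi}\,e^{\Delta t}dt,\qquad ar^\alpha\log r=\frac{t\,yr}{\alpha^2}.
\]
Let $\tau=\log L_+$ and $\Psi_j^\pm=\Delta\int_0^{\log L_\pm}t^je^{\Delta t}dt$ for $j=0,1$. Restricting the integral to its last stretch of length $\min(\tau/2,1/\Delta)$ shows that $\Delta\tau^je^{\Delta\tau}=o(\Psi_j^+)$. Also $\Psi_1^+\ge\tau\Psi_0^+/2$. Therefore (\ref{cut}) with $F=t^jyrK$ yields
\begin{equation}\label{inner}
\sin\omega\int_{y_0}^\infty t^jyrKW\,dy=\bigl(\tfrac14+o(1)\bigr)\Psi_j^+ .
\end{equation}

The interval $[0,y_0]$ contributes $O(\Delta)$ to $N_1^\beta$ and $P^{\alpha\beta}$, and $O(\Delta^2)$ to $P^{\beta\beta}$. On $[y_0,\infty)$, Sections 2 and 3 give
\begin{align*}
-yg'g_\beta/g&=(\sin\omega)\,yrKW+O(\Delta rK),\\
g_\alpha g_\beta/g&=(\sin\omega)\frac{t+O(1)}{\alpha^2}\,yrKW
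-\frac\pi2(\cos\omega)K(1-W)\bigl(1+O(1/y)\bigr)+O(\Delta K\log y),\\
g_\beta^2/g&=\frac{\sin\omega}{1+\beta}K(1-W)\bigl(1+O(1/y)\bigr).
\end{align*}
Using (\ref{outer}), (\ref{inner}) and $\ep_+L_+\to0$, we conclude that
\begin{gather*}
N_1^\beta=\bigl(\tfrac14+o(1)\bigr)\Psi_0^+,\qquad
P^{\alpha\beta}=\bigl(\tfrac1{16}+o(1)\bigr)\Psi_1^+-\frac{1+o(1)}{8L_+^{\alpha-1}},\\
P^{\beta\beta}=\frac{\Delta(1+o(1))}{8(1+\beta)L_+^{\alpha-1}} .
\end{gather*}
By symmetry assume $\beta\le0$, so that $L_*=L_+$. Then
\[
\spm\frac{(1-\beta^2)L_+^{\alpha-1}}{(1\pm\beta)L_\pm^{\alpha-1}}=2+(1+\beta)\bigl\{(L_+/L_-)^{\alpha-1}-1\bigr\}.
\]
The last term lies between $0$ and $(1+\beta)(L_+-L_-)/L_-=O(1/L)$. This gives (\ref{bb}) for $J_{\beta\beta}$.

If moreover $L_+>\Delta^{-\delta}$, then $\Psi_0^+=L_+^\Delta-1\ge\delta\Delta L$ and $L_+^{1-\alpha}=o(1/L)$. On the other side $L_-=L+O(1)$, so $\Psi_0^-=O(\Delta\log L)$, $\Psi_1^-=o(1/L)$ and $L_-^{\alpha-1}\sim L$. Now (\ref{J}) gives the last two formulas of (iii) for $J$. At $\beta=-1$ we have $g_\beta^2/g\asymp\Delta^2K^2/G$ on $[y_0,\infty)$, so $J_{\beta\beta}=\infty$.

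\medskip\noindent{\bf Passage from $J$ to $I$.}
At $x=y+\zeta$ we have
\[
f_\mu=g_\mu,\qquad f_\sigma=g_\sigma+\zeta g_\mu,\qquad f_\alpha=g_\alpha+\zeta_\alpha g_\mu,\qquad f_\beta=g_\beta+\zeta_\beta g_\mu,
\]
where $\zeta=\frac\pi2\beta\Delta+O(\Delta^3)$, $\zeta_\alpha=-\frac\pi2\beta+O(\Delta^2)$ and $\zeta_\beta=\frac\pi2\Delta+O(\Delta^3)$. Since $(1\pm\beta)L_\pm=O(L)$, the formulas for $J$ and Lemma \ref{exp} give
\[
J_{\mu\mu}=\tfrac12+O(\Delta L),\qquad J_{\mu\sigma}=O(\Delta L),\qquad J_{\mu\alpha}=O(1),\qquad J_{\mu\beta}=O(\Delta)
\]
uniformly in $|\beta|\le1$. Hence
\[
I-J=\begin{bmatrix}
0&\frac\pi4\beta\Delta+O(\Delta^2L)&-\frac\pi4\beta+O(\Delta L)&\frac\pi4\Delta+O(\Delta^2L)\\
\ast&O(\Delta^2L)&O(\Delta L)&O(\Delta^2L)\\
\ast&\ast&O(1)&O(\Delta)\\
\ast&\ast&\ast&O(\Delta^2)
\end{bmatrix}.
\]
The three explicit terms are the ones missing above. Each $O(\cdot)$ term is absorbed by the corresponding remainder in (i)--(iii).
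\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
Put $\ell_0=\ell(\Delta)$, $\ell_\pm=\ell(\ep_\pm)$ and $x_\pm=-\log(1\pm\beta)\ge-\log2$. By (\ref{ell}),
\[
\ell_0=L+\tfrac32\log L+\log\frac4{\sqrt\pi}+O\Bigl(\frac{\log L}L\Bigr),\qquad \ell_\pm=\ell_0+x_\pm(1+O(1/L)).
\]
For fixed $\beta$ this gives $\ell_+-\ell_-\to-2\artanh\beta$. The first eight formulas follow by inserting Lemma \ref{exp} into Theorem \ref{main}. Uniformly in $\beta$ we have
\[
8A(\ep_\pm)=\frac1{\ell_0}+\frac{3/2-x_\pm}{\ell_0^2}+O\Bigl(\frac{1+x_\pm^2}{L^3}\Bigr).
\]
Multiply by $(1\pm\beta)/2=e^{-x_\pm}/2$, add, and take the reciprocal. This gives (\ref{aa}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{inverse}]
Put $x=-\log(1-|\beta|)$, so that $L_*=L+x$. By (i) and (\ref{aa}), we have uniformly $I_{\mu\mu}\to\frac12$, $I_{\sigma\sigma}\to2$, $I_{\mu\sigma}\to0$ and $I_{\alpha\alpha}\sim1/(4\Delta L)$, while $I_{\mu\alpha}$ and $I_{\sigma\alpha}$ are $O(L)$. By (\ref{bb}), $I_{\beta\beta}\ge\kappa\Delta e^x/L_*$. In both ranges of $L_*$, the entries $I_{\mu\beta}$ and $I_{\sigma\beta}$ are $O(\Delta L_*)$. Their squares divided by $I_{\beta\beta}$ are thus $O(L_*^3e^{-L_*})=o(1)$. Finally,
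\[
I_{\alpha\beta}^2/(I_{\alpha\alpha}I_{\beta\beta})\le Ce^{-x}LL_*I_{\alpha\beta}^2 .
\]
If $L_*\le\Delta^{-\delta}$, then $I_{\alpha\beta}=O((1+x)/L^2)$ and the right side is $O(L^{-2})$. Otherwise $x\ge L_*/2$ and $I_{\alpha\beta}=O(L_*)$, and the right side again tends to $0$. The assertion on $I^{-1}$ follows.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{vert}--\ref{lap}}

\begin{proof}[Proof of Lemma \ref{vert}]
We have $|c|\ge1$ and $\arg c=\omega+\arctan(\beta\tan\omega)\in[0,2\omega]$. Let $\vartheta=\arg s\in[0,\pi/2]$ and $\vartheta_1=(\alpha-1)\vartheta+\arg c$. Then $3\vartheta/4\le\vartheta_1\le5\pi/8$, so $\sin\vartheta_1\ge\vartheta_1/3\ge u/(4|s|)$. Hence
\[
\partial_u\re(cs^\alpha)=-\alpha|c||s|^{\alpha-1}\sin\vartheta_1\le-\tfrac14u|s|^{-\Delta}.
\]
Integrate from $0$ to $u$, using that $|s|$ increases with $u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gauss}]
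Let $\alpha,a,b,c$ take their values at $\Delta'$. For $0\le s\le y/2$ we have
\[
as^\alpha\le(1+C\Delta'^2)(s^2+1)\le s^2+C .
\]
This holds for $y\le Y$, and for all $y$ if $\Delta'=0$. So $e^{-sy+as^\alpha}\le Ce^{-s^2}$ in $H$. Every term of the differentiated integrand contains $\sin(bs^\alpha)$, $b$ or a $\Delta$-derivative of $b$. It is therefore at most $(1+\beta)e^{-s^2}$ times a fixed polynomial in $s$. This gives the bound for $H$.

In $V$, the first two $\Delta$-derivatives of $cs^\alpha$ are $O((1+|s|)^{5/2})$. The differentiations thus produce a factor $O((1+|s|)^6)=O((1+y)^6(1+u)^6)$. Also $|s|^{\Delta'}\le C(1+u)^{1/2}$. By Lemma \ref{vert},
\[
|e^{-sy+cs^\alpha}|\le Ce^{-y^2/4}\exp\bigl(-\kappa u^2(1+u)^{-1/2}\bigr).
\]
Integration in $u$ gives the bound for $V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hlem}]
Use (\ref{first}) and Lemma \ref{gauss} at $\Delta'=0$. For $\beta=-1$ the term $H$ vanishes, which gives the bound for $k$ and $k'$. For $\beta=1$ we obtain
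\[
h^{(j)}(y)=\frac12\int_0^{y/2}(-s)^js^2e^{-sy+s^2}ds+O\bigl((1+y)^6\phi\bigr),\qquad j=0,1 .
\]
Insert $e^{s^2}=\sum_{n<N}s^{2n}/n!+O(s^{2N}e^{sy/2})$, which is valid for $s\le y/2$, and integrate termwise.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lap}]
Substitute $u=r^{\Delta/2}x$. Then $s=r(1+i\xi)$ with $\xi=xr^{-\alpha/2}\le3x/y$. Put $q=a\alpha(\alpha-1)/2\ge1/8$. Since $y=a\alpha r^{\alpha-1}$,
\begin{align*}
E:=\Lambda-sy+cs^\alpha&=ar^\alpha\{(1+i\xi)^\alpha-1-i\alpha\xi\}+ibs^\alpha\\
&=-qx^2+O\bigl(x^3/y+br^\alpha(1+x)^2\bigr).
\end{align*}
By Lemma \ref{vert}, $\re E\le-\frac18x^2(1+x)^{-1/2}$, and $-qx^2$ satisfies the same bound. Hence
\[
|e^E-e^{-qx^2}|\le|E+qx^2|\exp\bigl(-\tfrac18x^2(1+x)^{-1/2}\bigr).
\]
Moreover $Q(s)=Q(r)(1+O(x(1+x)^2/y))$ and $\pi^{-1}r^{\Delta/2}e^{-\Lambda}\int_0^\infty e^{-qx^2}dx=G$. The integral in the lemma therefore equals $Q(r)G(1+O(1/y+br^\alpha))$. Finally $Q(r)r^\alpha G\le CK/y$, because $G\le Ce^{-y^2/8}$.
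\end{proof}

\section{Proof of Lemma \ref{exp}}

Put $w=2\sqrt\ell$. Then (\ref{ell}) says that $\phi(w)=\ep w^{-3}$. We first replace $\chi$ by $\mathbf 1_{y>w}$, and then expand the error of this replacement.

\medskip\noindent{\bf Moments of $h$.}
By Lemma \ref{hlem}, $\int e^{ity}h(y)\,dy$ is analytic in $\im t>0$ and continuous up to the real axis. The same is true of $\frac12t^2\log(-it)e^{-t^2}$. The two functions agree on the real axis, hence throughout. Taking $t=i\lambda$ gives
\[
\int_{-\infty}^\infty e^{-\lambda y}h(y)\,dy=-\tfrac12\lambda^2e^{\lambda^2}\log\lambda\qquad(\lambda>0).
\]
Differentiate $n$ times. For $n=0,\dots,4$, the integral $\int y^ne^{-\lambda y}h\,dy$ equals, up to $o(1)$ as $\lambda\downarrow0$,
\[
0,\qquad0,\qquad-\log\lambda-\tfrac32,\qquad\lambda^{-1},\qquad\lambda^{-2}-12\log\lambda-25 .
\]
Let $F_n(x)=\int_{-\infty}^xy^nh\,dy$. Lemma \ref{hlem} determines the expansion of $F_n$ at $+\infty$ except for its constant term. We have $\int y^ne^{-\lambda y}h\,dy=\lambda\int e^{-\lambda x}F_n(x)\,dx$. On $(0,\infty)$ the latter transform sends $x^j$ to $j!\lambda^{-j}$, $\log x$ to $-\log\lambda-\gamma$, and $o(1)$ to $o(1)$. The half-line $x<0$ contributes $o(1)$. Comparing the constant terms, we find
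\begin{equation}\label{mom}
\begin{aligned}
F_0(w)&\sim-\tfrac12w^{-2}-3w^{-4}-30w^{-6}-\cdots,& F_1(w)&\sim-w^{-1}-4w^{-3}-\cdots,\\
F_2(w)&\sim\log w+\gamma-\tfrac32-6w^{-2}-\cdots,& F_3(w)&\sim w-12w^{-1}-\cdots,\\
F_4(w)&\sim\tfrac12w^2+12\log w+12\gamma-25-\cdots.
\end{aligned}
\end{equation}

\medskip\noindent{\bf The sharp cutoff.}
Fix $y_1\ge2$ such that $h\asymp y^{-3}$ on $[y_1,\infty)$. There $\ep v^2/(\phi+\ep h)=(v^2/h)\chi$. On $[0,y_1]$ the terms depending on $\ep$ are $O(\ep)$, which is smaller than every power of $1/\ell$, and we drop them. Replacing $\chi$ by $\mathbf 1_{y>w}$ turns $A$, $B_m$, $D_m$ into
\begin{align*}
A^\sharp&=-F_0(w),\qquad B_m^\sharp=\tfrac12F_{m+1}(w)-\int_w^\infty y^mh'\,dy,\\
D_m^\sharp&=w^{m+1}h(w)-(m+1)F_m(w)+\tfrac14F_{m+2}(w)-\int_w^\infty y^m\frac{h'^2}h\,dy .
\end{align*}
By (\ref{mom}) and Lemma \ref{hlem}, these have complete expansions of the asserted form. They begin
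\begin{align*}
A^\sharp&=\tfrac12w^{-2}+3w^{-4}+30w^{-6}+O(w^{-8}),& D_0^\sharp&=\tfrac14(\log w+\gamma-\tfrac32)+O(w^{-4}),\\
B_0^\sharp&=-\tfrac12w^{-1}-w^{-3}+O(w^{-5}),& D_1^\sharp&=\tfrac14w+O(w^{-3}),\\
B_1^\sharp&=\tfrac12(\log w+\gamma-\tfrac32)-\tfrac32w^{-2}+O(w^{-4}),& D_2^\sharp&=\tfrac18w^2-\tfrac34+O(w^{-2}).
\end{align*}
In $D_2^\sharp$ the logarithms coming from $F_2$ and $F_4$ cancel.

\medskip\noindent{\bf The error of the cutoff.}
Up to $O(\ep)$, the differences $A-A^\sharp$, $B_m^\sharp-B_m$ and $D_m^\sharp-D_m$ equal
\[
T(U)=\int_{y_1}^\infty U\,(\chi-\mathbf 1_{y>w})\,dy
\]
with $U=h$, $y^mv$ and $y^mv^2/h$ respectively. Each $U$ has an expansion $\sum_{n\ge0}u_ny^{\nu-2n}$, where $\nu=-3$, $m-2$ and $m-1$ respectively.

Substitute $y=w(1+t/\ell)^{1/2}$, so that $\phi(y)=\ep w^{-3}e^{-t}$. With $\Theta(t)=1/(1+e^{-t})$,
\[
\chi=\Theta(t+\eta),\qquad \eta=-\tfrac32\log(1+t/\ell)+\log\bigl(y^3h(y)\bigr).
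\]
For $|t|>\sqrt\ell$ and $y\ge y_1$ we have $|\eta|\le|t|/2$ when $\ell$ is large. Then $|\chi-\mathbf 1_{t>0}|\le e^{-|t|/2}$, so this range contributes $O(\ell^{-N})$ for every $N$.

For $|t|\le\sqrt\ell$ we have
\[
\eta=\frac{3-3t/2}\ell+\cdots,\qquad
U\,dy=\frac{w^{\nu+1}}{2\ell}\Bigl(u_0+\frac{u_0(\nu-1)t/2+u_1/4}\ell+\cdots\Bigr)dt .
\]
Both series are expansions in $1/\ell$ with coefficients polynomial in $t$. Their remainders after the term in $\ell^{-N+1}$ are $O(\ell^{-N}(1+|t|)^N)$. Now expand $\Theta(t+\eta)$ in $\eta$ by Taylor's formula. In this range $\eta$ is bounded, and $\Theta-\mathbf 1_{t>0}$ and all derivatives of $\Theta$ are $O(e^{-|t|})$. We may therefore integrate termwise and extend the integrals to the real line. This gives a complete expansion of $w^{-\nu-1}T(U)$ in powers of $1/\ell$. Since
\[
\int(\Theta-\mathbf 1_{t>0})\,dt=0,\quad\int t(\Theta-\mathbf 1_{t>0})\,dt=-\frac{\pi^2}6,\quad
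\int\Theta'\,dt=1,\quad\int t\Theta'\,dt=0,
\]
the expansion begins
\[
T(U)=\frac{u_0w^{\nu+1}}{2\ell^2}\Bigl(3-\frac{(\nu-1)\pi^2}{12}+O(1/\ell)\Bigr).
\]
In particular $T(h)=(3+\pi^2/3)/(8\ell^3)+O(\ell^{-4})$. For the other five functions, $T(U)$ lies within the remainders stated in the lemma. Substituting $w=2\sqrt\ell$ completes the proof. \hfill$\Box$

\end{document}
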